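# Sparse weighted voting classifier selection and its smoothed approximability

Claude

*Autonomous unpublished manuscript*

**Keywords:** Machine learning; Weighted voting classification; Sparsity; Smoothed analysis; Approximation algorithms; Hardness of approximation

**Abstract.** The sparsest weighted voting classifier that fits a sample is hard to approximate in the worst case. We show that a little independent noise in the votes removes this difficulty. Suppose that the votes of $u$ base classifiers on $m$ observations are independent, and that each vote takes each sign with probability at least $p$. With high probability, for all separable labelings at once, a polynomial-time boosting algorithm finds a consistent classifier within a factor $O(p^{-6}\log^8(mu))$ of the sparsest. No margin or bound on the weights is assumed. This gives attribute-efficient learning of sparse threshold functions under any distribution on the cube perturbed by bit flips at a constant rate. If $p$ is fixed, the labels are chosen before the noise, $m$ is polynomial in $u$, and the optimum is at most $u^{1-\epsilon}$, the factor improves to a constant of order $p^{-4}$, up to an additive $O(\log^2u)$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, a factor of order $1/p$ is necessary, and no constant factor is possible when misclassifications are traded against sparsity.

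## 1. Introduction

This paper studies how well the sparsest weighted voting classifier can be approximated when the votes are slightly random. We are given labels $y\in\{-1,1\}^m$ for $m$ observations, and a matrix $H\in\{-1,0,1\}^{m\times u}$ of the votes of $u$ base classifiers. Put $A=\operatorname{diag}(y)H$. A weight vector $\lambda\in\mathbb R^u$ gives observation $i$ the margin $A_i\lambda$; a negative weight stands for the negated base classifier. We call $\lambda$ *consistent* if $A\lambda>0$, and write $k^*$ for the least number $\|\lambda\|_0$ of nonzeros in a consistent vector.

Goldberg and Eckstein [11] considered the sparse weighted voting classifier problem

$$\min_\lambda\ \sum_{i=1}^m\mathbf I(A_i\lambda<1)+C\|\lambda\|_0. \tag{1}$$

For separable data and $0<C<1/m$, this is the problem of finding $k^*$. They proved that (1) is hard to approximate within $2^{\log^{1-\epsilon}m}$ for $C=O(m^\delta)$, $\delta<1$. They also showed that its soft margin linear programming (LP) relaxation has an exponential gap, which their cuts reduce to $m$ when $C\ge1$. Amaldi and Kann [1] proved similar hardness for $k^*$ itself. The concave minimization heuristics of [7,22] have no approximation guarantee. Boosting [10] and margin-preserving sparsification [12] bound the number of voters in terms of the margin, which can be exponentially small in $k^*$.

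We use the smoothed analysis of Spielman and Teng [20]. For $0<p\le1/2$, call a random vector or matrix over $\{-1,0,1\}$ *$p$-noisy* if its entries are independent and each equals $1$, and equals $-1$, with probability at least $p$. An example is an arbitrary sign matrix with each entry flipped with probability $p$. For $p$-noisy $H$ we prove the following.

- With high probability, totally corrective boosting followed by a correction step approximates $k^*$ within $O(p^{-6}\log^8(mu))$. This holds for every separable labeling, even one chosen after the noise (Theorem 5.2).
- If the labels are fixed in advance, $m\le u^{1/\epsilon}$, $k^*\le u^{1-\epsilon}$ and $p\ge u^{-\epsilon/20}$, then with high probability a second algorithm uses only $O_\epsilon(p^{-4}k^*+p^{-5}\log^2u)$ voters (Theorem 6.3).
- Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, a factor of order $1/p$ is necessary for small fixed $p$ (Theorem 7.1). Under the same assumption, (1) has no constant-factor approximation on noisy data that need not be separable (Proposition 7.2).

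The first result settles a smoothed version of the attribute-efficient learning problem of Blum [5] for threshold functions (Corollary 5.3). For arbitrary distributions, the known sample bounds for efficient learners are superpolynomial in the sparsity, even for decision lists [14]. The closest positive result is due to Long and Servedio [17]. They treat distributions close to uniform in an $L_2$ sense, with a superpolynomial dependence on the accuracy for general weights. Blum and Dunagan [6] used noise to obtain margins for the perceptron algorithm, and Kalai et al. [13] learned decision trees and DNF formulas under smoothed product distributions. These works do not approximate the sparsest consistent classifier. Guarantees for greedy and exchange methods [4,19,23] rely on norm bounds or restricted strong convexity, neither of which is assumed here. For least squares, [15] gives a conditional lower bound analogous to Theorem 7.1.

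Our starting point is that the noise in an unused column is independent of the current classifier. Such noise spreads the margins of an optimal vector, so some unused column has an edge of roughly $1/\sqrt{k^*}$. We combine this with several known devices: the sampling argument for greedy methods [19], a potential with Gaussian tails as in [9], and a geometric accounting of missing weight resembling [23]. The correction step rests on the principle that many random columns fill a large convex body [16].

## 2. Estimates for noisy matrices

Throughout, $\ell=\ln(emu)$ and $t_+=\max(t,0)$. The symbol $K$ denotes a sufficiently large absolute constant, which may differ between statements. We write $\bar F$ for the complement of a set $F$ of columns, and $\lambda_F$ for $\lambda$ with its coordinates outside $F$ set to zero. A *signed column* is a column of $A$ or its negative. Our algorithms are given $p$.

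**Lemma 2.1.** *Let $a$ be a $p$-noisy vector and $X=b+\lambda\cdot a$.*

*(a) If $\|z\|_\infty\le p$, then each of the events $\{X\le\mathbb EX-\lambda\cdot z\}$ and $\{|X|\ge\lambda\cdot z\}$ has probability at least $(p/16)^2\exp(-\|z\|_2^2/2p)$.*

*(b) If $0<\theta\le\mathbb EX$, then $\mathbb E\min(|X|,5\theta/p)\ge\theta/2$.*

**Proof.** Assume $\lambda\ne0$, and put $Y=X-\mathbb EX$. Each $a_j$ has variance at least $2p$, and its fourth central moment is at most four times its variance. Hence $\mathbb EY^4\le(2/p)(\mathbb EY^2)^2$, and Hölder's inequality gives

$$\mathbb EY^2\le(2/p)(\mathbb E|Y|)^2. \tag{2}$$

Since $\mathbb E(-Y)_+=\mathbb E|Y|/2$, Cauchy–Schwarz gives $\Pr[Y\le0]\ge p/8$.

For (a), move probability $z_j/2$ from $a_j=1$ to $a_j=-1$. The new product law is $(p/2)$-noisy and lowers $\mathbb EX$ by $\lambda\cdot z$. It therefore gives the first event probability at least $p/16$. Its density with respect to the old law has second moment at most $\prod_j(1+z_j^2/2p)$, so Cauchy–Schwarz proves the bound. The second event contains the first if $\mathbb EX\le0$; otherwise consider $-X$.

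For (b), let $\mu=\mathbb E|X|\ge\theta$. By (2), $\mathbb EX^2\le9\mu^2/p$. Using $(t-M)_+\le t^2/4M$ with $M=5\mu/p$, we get $\mathbb E\min(|X|,M)\ge\mu/2$. Finally, $\min(|X|,5\theta/p)\ge(\theta/\mu)\min(|X|,M)$. □

Let $\mathcal E_s$ consist of all Boolean combinations of at most six halfspaces $\{h:h\cdot\nu\ge\alpha\}$ with $\|\nu\|_0\le s$. Given independent random rows $h_1,\dots,h_m\in\{-1,0,1\}^u$, let $n(E)$ be the number of rows in $E$, and let $\bar n(E)$ be its expectation. The next lemma is the symmetrization argument of [21].

**Lemma 2.2.** *With probability at least $1-1/(mu)$, for all $s\ge1$ and all $E\in\mathcal E_s$,*

$$n(E)\le3\bar n(E)+O(s\ell),\qquad \bar n(E)\le4n(E)+O(s\ell).$$

**Proof.** Let $n'$ be the count for an independent copy of the rows. By Sauer's lemma, $\mathcal E_s$ has $\Pi=e^{O(s\ell)}$ traces on any $2m$ points. Exchange each row with its copy at random. By Hoeffding's inequality, except with probability $2\Pi e^{-t}$, all $E$ satisfy

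$$|n-n'|\le\sqrt{2t(n+n')}\le(n+n')/3+3t/2.$$

For any fixed $E$, Chebyshev's inequality gives $|n'-\bar n|\le\bar n/2+1$ with probability at least $1/2$. These two inequalities imply the claimed ones with additive term $O(t+1)$. So the claim fails with probability at most $4\Pi e^{-t}$. Take $t=Ks\ell$ and sum over $s\le u$. □

If the sets $E\cap\{|h\cdot\lambda|>\tau\}$ all lie in $\mathcal E_s$, then integrating the second bound over $0\le\tau\le M$ gives

$$\sum_{i:h_i\in E}\min(|h_i\cdot\lambda|,M)\ge\frac14\sum_i\mathbb E\big[\mathbf I(h_i\in E)\min(|h_i\cdot\lambda|,M)\big]-O(Ms\ell). \tag{3}$$

Expectations are always computed with $E$ and $\lambda$ held fixed. Since the bounds are uniform, we may then choose $E$ and $\lambda$ to depend on the rows.

## 3. A surrogate loss and its descent

Define

$$\psi(t)=\begin{cases}\exp(-t-t^2/2)&t\ge0,\\(1-t/4)^4&t\le0,\end{cases}\qquad\Psi(x)=\sum_{i=1}^m\psi(x_i).$$

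The function $\psi$ is convex, decreasing and continuously differentiable, with $\psi(0)=1$. Put $w=-\psi'$ and $g=w/\psi$. Then $g(t)=1+t$ for $t\ge0$, and $g(t)=4/(4-t)$ for $t\le0$. Since $g$ is increasing,

$$\psi(t+\Delta)\le\psi(t)e^{-g(t)\Delta}. \tag{4}$$

A piecewise linear approximation of $\psi$ lets us minimize $\Psi(x^0+A\nu)$, over $\nu$ supported on a set $F$, to within an additive $1$ by linear programming. This takes polynomial time for the polynomially bounded offsets $x^0$ used below. For $x^0=0$, let $\nu(F)$ be the output of a fixed deterministic routine of this kind that reads only the columns in $F$.

Let $T\ge K\ell$ be an integer. A *state* consists of a set $F$, a vector $\nu$ supported on $F$, and *voters* $v_1,\dots,v_T$, each of which is zero or a signed column. Its margin vector is

$$x=A\nu+T^{-1/2}(v_1+\dots+v_T).$$

A *move* replaces one voter, and replaces $\nu$ by any vector supported on $F$. Write $B_t=\{i:x_i\le t\}$.

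**Lemma 3.1.** *Let $0\le\beta\le\sqrt T$ and $N\ge1+\beta$. Suppose that $\|\lambda^\circ_{\bar F}\|_1\le1$, that $G\in[-\beta,\sqrt T]^m$ satisfies $G\le\sqrt TA\lambda^\circ$, and that*

$$\sum_{i\in B_t}G_i\ge60(1+t_+)|B_t|-Ne^{t_+^2/4}\qquad\text{for all }t\le3\sqrt\ell. \tag{5}$$

*Then some move leads to a margin vector $x'$ with*

$$\Psi(x')\le(1-1/T)\Psi(x)+O\big(N(1+\beta)^3/T\big).$$

**Proof.** For $t>3\sqrt\ell$ we have $e^{t^2/8}\ge m$. Thus, after multiplying $N$ by a constant, (5) holds for every $t$.

Make the following random move. Replace a uniformly chosen voter by column $j\notin F$, with the sign of $\lambda^\circ_j$, with probability $|\lambda_j^\circ|$; use zero with the remaining probability. Replace $\nu$ by $(1-1/T)\nu+\lambda^\circ_F/\sqrt T$. Then $\mathbb Ex'\ge x+(G-x)/T$. Each coordinate of $x'-\mathbb Ex'$ is a sum of two independent centered variables with ranges of length $2/\sqrt T$. Write $\psi_i,w_i,g_i$ for the values at $x_i$. By (4) and Hoeffding's lemma,

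$$\mathbb E\psi(x_i')\le\psi_ie^{\eta_i},\qquad\eta_i=(g_ix_i+g_i^2-g_iG_i)/T.$$

If $g_i^2\le T/100$, then $|g_ix_i|\le\max(4,g_i^2)$ implies $|\eta_i|\le1$ and $\eta_i^2\le(1/2+4g_i^2)/T$. Hence, with $R_i=\psi_i(g_ix_i+5g_i^2+3/2)$,

$$\mathbb E\psi(x_i')\le\Big(1-\frac1T\Big)\psi_i+\frac{R_i-w_iG_i}{T}+\frac1{mT}. \tag{6}$$

If $g_i^2>T/100$, then $R_i\ge0$, and both $\psi_ie^{\eta_i}$ and $w_i|G_i|$ are $O(e^{-T/400})$. So (6) holds in this case too.

For $x_i\ge-28$ we have $R_i\le60(1+(x_i)_+)w_i$, and for $x_i<-28$ we have $R_i\le-\psi_i$. Put $\Lambda=28+4\beta$ and $\bar w_i=w(\max(x_i,-\Lambda))$. If $x_i<-\Lambda$, then $\beta w_i\le\psi_i$, so $R_i-(w_i-\bar w_i)G_i\le0$. Therefore

$$\begin{aligned}\sum_i(R_i-w_iG_i)&\le\sum_i\bar w_i\big(60(1+(x_i)_+)-G_i\big)\\&=\int_{-\Lambda}^\infty\psi''(t)\sum_{i\in B_t}\big(60(1+(x_i)_+)-G_i\big)\,dt\\&\le N\int_{-\Lambda}^\infty\psi''(t)e^{t_+^2/4}\,dt=O\big(N(1+\beta)^3\big).\end{aligned}$$

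Summing (6) over $i$ completes the proof. □

## 4. Removing the remaining errors

Lemma 3.1 will make $\Psi$ small, but consistency requires every margin to be positive. The following *correction procedure* obtains this from the noise in unused columns. It has an integer parameter $D\ge1$ and starts from $\lambda=\nu(F)$.

While $x=A\lambda$ has a nonpositive entry, perform a *round*. Put $r_i=\max(2x_i,4)$ and $z=r-2x$. Let $q$ be the least positive integer for which $\zeta=z/q$ satisfies

$$\|\zeta\|_\infty\le p,\qquad\|\zeta\|_2^2\le pD.$$

For $\tau=1,\dots,2q^2$, choose the signed column $v_\tau$ that minimizes, to within $1/(8q^2)$,

$$\Phi_\tau=\sum_i\psi(r_i)\exp\Big(-\frac{g(r_i)}{2q}\sum_{\sigma\le\tau}(v_{\sigma i}-\zeta_i)+(2q^2-\tau)\frac{g(r_i)^2}{8q^2}\Big).$$

Then double $\lambda$ and add each chosen column with weight $1/(2q)$. Abandon the procedure if it calls for more than $u$ columns in all.

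**Lemma 4.1.** *Let $H$ be $p$-noisy, and put $s_D=p^2e^{-D/2}u/(K\ell)$. With probability at least $1-1/(mu)$, the following holds for all $F$ and all labelings with $k^*\le s_D$. Let $n=\Psi(A\nu(F))$ and*

$$s'=|F|+K\Big(\frac n{pD}+\frac{\sqrt n}{p^2}\Big).$$

*If $s'\le s_D$, then the correction procedure returns a consistent vector with at most $s'$ nonzeros.*

**Proof.** On $[-1,1]$, the function $v\mapsto e^{-c(v-\zeta_i)}$ lies below its chord. By Hoeffding's lemma, the chord is at most $e^{c^2/2}$ at $v=\zeta_i$. Hence

$$\Phi_\tau\le\Phi_{\tau-1}-\omega\cdot(v_\tau-\zeta)$$

for a vector $\omega$ determined before step $\tau$. Call the step *good* if some signed column $v$ has $\omega\cdot v\ge\omega\cdot\zeta$.

We first show that all steps are good while $|F|$ plus the number of earlier steps is at most $s_D$. We may assume $s_D\ge1$. The vectors $\omega$ and $\zeta$ are determined by the following data and the columns of $H$ that they name:

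- a set of at most $s_D$ columns that realizes $y$;
- the position of $y$ among the at most $(m+1)^{s_D}$ labelings that this set realizes;
- the set $F$ and the list of signed columns chosen so far.

There are $e^{O(s_D\ell)}$ choices of these data. Fix one and condition on the named columns. At least $u/2$ other columns remain independent and $p$-noisy. By Lemma 2.1(a), the step fails to be good with probability at most

$$\exp\big(-(p/16)^2e^{-D/2}u/2\big)=\exp(-Ks_D\ell/512).$$

A union bound proves the claim.

For $x_i\ge2$ we have $\psi(r_i)e^{g(r_i)^2/4}=\psi(x_i)e^{1/4-x_i^2/2}\le\psi(x_i)/4$. By monotonicity the same bound holds for $x_i<2$, so $\Phi_0\le\Psi(x)/4$. A round starts with $\Psi(x)\ge1$. If its steps are good, then (4) shows that it ends with

$$\Psi(x')\le\Phi_{2q^2}\le\Psi(x)/4+1/4\le\Psi(x)/2.$$

Both $z_i^2$ and $z_i^4$ are $O(\psi(x_i))$. Thus $q^2=O\big(\Psi(x)/(pD)+\sqrt{\Psi(x)}/p^2\big)$. Summing these geometrically decreasing bounds over the rounds gives the lemma. □

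## 5. A polylogarithmic factor for all labelings

If the labels may depend on the noise, an optimal vector can have tiny margins on many observations. The next lemma limits how this happens. A positive margin is usually not tiny on average, unless the noisy voters mostly support it. In the latter case, slightly increasing their weights increases the margin.

**Lemma 5.1.** *Let $a$ be a $p$-noisy vector, $\|\lambda\|_1=1$ and $\|\lambda\|_0\le k$. Put $Y=\lambda\cdot a$, $X=b+Y$, $M=k^{-1/2}$ and $\kappa=p/\sqrt\ell$. Then*

$$\mathbb E\min(X_+,M)\ge\frac{\kappa M}{70}\Pr\Big[X>0,\ Y\le\frac12\Big]-\frac Mm.$$

**Proof.** We may assume $\lambda\ge0$. Obtain $a'$ by independently resetting each $a_j$ to $1$ with probability $q_j=\kappa\sqrt{\lambda_j}$. Let $X'=b+\lambda\cdot a'$.

Fix $a$ with $X>0$ and $Y\le1/2$. The indices with $a_j\ne1$ have total weight at least $1/4$. Those among them with $\lambda_j\ge1/(8k)$ form a set $I$ of weight at least $1/8$. Put $c_j=\min(\lambda_j/M,1)$. For $j\in I$,

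$$q_jc_j=\kappa\lambda_j\min\big(\sqrt{k\lambda_j},\lambda_j^{-1/2}\big)\ge\kappa\lambda_j/3.$$

Averaging over the resets therefore gives

$$\mathbb E\big[\min(X'_+/M,1)\mid a\big]\ge1-\prod_{j\in I}(1-q_jc_j)\ge1-e^{-\kappa/24}\ge\kappa/25.$$

The density $\rho$ of the law of $a'$ with respect to that of $a$ satisfies

$$\ln\rho\le\sum_jq_j\big(\mathbf I(a_j=1)/\Pr[a_j=1]-1\big).$$

Since $\sum_jq_j^2=\kappa^2$, Hoeffding's lemma gives $\mathbb E\rho^{4\ell}\le e^{2\ell}$. Hence $\mathbb E[\rho\,\mathbf I(\rho>e)]\le e^{1-2\ell}\le1/m$, and

$$\mathbb E\min(X'_+,M)\le e\,\mathbb E\min(X_+,M)+M/m.$$

Combine the two estimates, using $25e<70$. □

Our first algorithm is totally corrective boosting with loss $\psi$. Starting from $F=\emptyset$, it repeatedly adds the column $j$ that minimizes $\Psi(A\nu(F\cup\{j\}))$, to within an additive constant. It runs the correction procedure with $D=1$ on each resulting set. It also finds one consistent vector by linear programming. It returns the sparsest consistent vector found.

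**Theorem 5.2.** *Let $H$ be $p$-noisy. With probability at least $1-2/(mu)$, for every $y$ that admits a consistent vector, this polynomial-time algorithm returns a consistent $\lambda$ with*

$$\|\lambda\|_0=O(p^{-6}\ell^8)\,k^*.$$

**Proof.** Assume the conclusions of Lemma 2.2, for the rows of $H$, and of Lemma 4.1. Let $\lambda^*$ be optimal, and put $k=k^*$. Take $M$ and $\kappa$ as in Lemma 5.1, and set

$$\gamma=\kappa M/1260,\qquad T=\lceil Kk\ell^2/p^2\rceil,\qquad s=\lceil T\ell\rceil.$$

Consider a set $F$ with $|F|\le s$, and the state with $\nu=\nu(F)$ and all voters zero. Let $J=\operatorname{supp}\lambda^*\setminus F$. If $J$ is empty, then $\Psi(A\nu)\le1$. Otherwise scale $\lambda^*$ so that $\|\lambda_J^*\|_1=1$, and put $X_i=A_i\lambda^*$ and $Y_i=A_i\lambda_J^*$.

Fix $t$. The rows of $H$ indexed by $B_t$ are exactly those in

$$E=\bigcup_{\sigma=\pm1}\{h:\sigma h\cdot\lambda^*>0,\ \sigma h\cdot\nu\le t\}.$$

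Let $E'$ be defined with the further condition $\sigma h\cdot\lambda^*_J\le1/2$. It corresponds to $B'=\{i\in B_t:Y_i\le1/2\}$. For a random row $h$, condition on the entries outside $J$, which determine $h\cdot\nu$. Applying Lemma 5.1 to $\sigma h$ for both signs gives

$$\mathbb E\big[\mathbf I(h\in E)\min(|h\cdot\lambda^*|,M)\big]\ge\frac{\kappa M}{70}\Pr[h\in E']-\frac{2M}m.$$

By (3) and Lemma 2.2, $\sum_{i\in B_t}\min(X_i,M)\ge\frac32\gamma|B'|-O(Ms\ell)$. Now $Y_i\ge-1$ on $B'$, and $Y_i>1/2$ on the rest of $B_t$. Therefore

$$\sum_{i\in B_t}\big(\min(X_i,M)+\gamma Y_i\big)\ge\frac\gamma2|B_t|-O(Ms\ell). \tag{7}$$

Apply Lemma 3.1 with

$$\lambda^\circ=\frac{\lambda^*+\gamma\lambda_J^*}2,\qquad G_i=\frac{\sqrt T}2\big(\min(X_i,M)+\gamma Y_i\big),\qquad\beta=\frac{\gamma\sqrt T}2.$$

Here $\beta=O(\sqrt\ell)$, and $\beta\ge480\sqrt\ell$ for large $K$. So (7) implies (5) with $N=O(s\ell^2/p)$. A move adds at most one column to $F$. Each of the first $s$ boosting steps thus takes $\Psi$ to at most

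$$(1-1/T)\Psi+O(N\ell^{3/2}/T+1).$$

Initially $\Psi=m$. After at most $s$ steps, $\Psi=O(N\ell^{3/2})=O(k\ell^{13/2}/p^3)$.

In Lemma 4.1 we then have $s'=O(k\ell^{13/2}/p^4)$. If $\max(k,s')\le s_1$, the correction procedure proves the theorem. Otherwise $u=O(\max(k,s')\ell/p^2)$, and every consistent vector meets the bound. □

The proof uses the noise only in columns outside $F$. It therefore applies unchanged if $H$ has an extra constant column that is placed in $F$ at the start.

**Corollary 5.3.** *Draw points from an arbitrary distribution on $\{-1,1\}^u$ and flip each bit independently with probability $p$. Label the flipped points by a linear threshold function with at most $k\ge1$ relevant variables and arbitrary weights. From $m$ such examples one can find, in polynomial time, a linear threshold function whose error on a new example is $O(p^{-6}k\ell^9/m)$, with probability $1-O(1/(mu))$.*

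**Proof.** Given the unflipped points, the sample is $p$-noisy. Theorem 5.2 yields a consistent hypothesis with $O(p^{-6}k\ell^8)$ nonzeros. Apply Lemma 2.2 to the set on which it disagrees with the target. □

For fixed $p$, error $\delta$ thus needs only $O\big((k/\delta)\log^9(u/\delta)\big)$ examples.

## 6. A constant factor for labels fixed in advance

We now assume that $y$ is fixed, so that $A$ itself is $p$-noisy. In the next two lemmas, we assume the conclusion of Lemma 2.2 for the rows of $A$.

**Lemma 6.1.** *If $\lambda$ is consistent, $\|\lambda\|_0\le k$ and $\|\lambda\|_1=1$, then $A_i\lambda\le1/(4k)$ for only $O(k\ell/p)$ rows.*

**Proof.** We may assume $\lambda\ge0$. Let $X=\lambda\cdot a$ for a random row $a$, and let $X^{(j)}$ be its value with $a_j$ reset to $-1$. Suppose that $0<X\le1/(4k)$. The indices with $a_j\ne-1$ and $\lambda_j\ge1/(4k)$ then have total weight at least $1/4$, and each has $X^{(j)}\le0$. Hence

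$$\Pr[0<X\le1/(4k)]\le4\sum_j\lambda_j\Pr[X^{(j)}\le0]\le(4/p)\Pr[X\le0].$$

Sum over the rows and apply both bounds of Lemma 2.2. □

A *phase* of size $T$ starts from a set $F$, with $\nu=0$ and all voters zero. It tries every replacement of a voter, optimizing $\nu$ each time. It makes a move as long as one is found that lowers $\Psi$ by at least $1$, so there are at most $m$ moves. Finally it adds the columns of its voters to $F$, giving $F'$. The next lemma says that a phase either succeeds or captures much of the missing optimal weight.

**Lemma 6.2.** *Let $\lambda^*$ be consistent, with $\|\lambda^*\|_0\le s$ and $\lambda^*_{\bar F}\ne0$. Let $r$ be the least number of coordinates of $\lambda^*_{\bar F}$ that carry half of its $L_1$ norm. Suppose that $T\ge K(r/p+\ell/p^2)$ and $|F|+T\le s$. Then a phase of size $T$ ends with*

$$\|\lambda^*_{\bar F'}\|_1\le0.6\,\|\lambda^*_{\bar F}\|_1\qquad\text{or}\qquad\Psi(A\nu(F'))=O(s\ell/p^2).$$

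**Proof.** Scale so that $\|\lambda^*_{\bar F}\|_1=1$, and suppose that the first alternative fails. Among the $r$ coordinates, those outside $F'$ form a set $J$ with $\|\lambda_J^*\|_1\ge1/10$. We verify (5) at the final state, with $\lambda^\circ=\lambda^*$, $G_i=\sqrt T\min(A_i\lambda^*,1)$ and $\beta=0$.

Fix $t\le3\sqrt\ell$, and put $\theta=1440(1+t_+)/\sqrt T$. Then $\theta\le p/10$. Let $X=\lambda^*\cdot a$ for a random row $a$, and condition on the entries outside $J$. If the conditional mean of $X$ is at most $\theta$, apply Lemma 2.1(a) with $z_j=10\theta\operatorname{sgn}\lambda_j^*$ for $j\in J$. It shows that $X\le0$ with conditional probability at least

$$\delta=(p/16)^2\exp(-50r\theta^2/p)=\Omega\big(p^2e^{-t_+^2/8}\big).$$

Otherwise Lemma 2.1(b) applies.

The set $B_t$ indexes the rows in a halfspace $E$ that depends only on coordinates in $F'$. Averaging over the conditioning gives

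$$\mathbb E\big[\mathbf I(a\in E)\min(|X|,5\theta/p)\big]\ge\frac\theta2\Big(\Pr[a\in E]-\frac{\Pr[X\le0]}\delta\Big).$$

Since $\lambda^*$ is consistent, Lemma 2.2 bounds the sum of $\Pr[X\le0]$ over the rows by $O(s\ell)$. Using (3) and Lemma 2.2 once more,

$$\sum_{i\in B_t}\min(A_i\lambda^*,1)\ge\frac\theta{24}|B_t|-O(\theta s\ell/\delta).$$

This is (5) with $N=O(s\ell/p^2)$. At the final state, no move lowers $\Psi$ by more than $O(1)$. Lemma 3.1 therefore gives $\Psi=O(N+T)=O(N)$. Passing to $\nu(F')$ adds at most $1$. □

The right phase sizes are unknown, but there are few enough possibilities to try them all. For each $k\le u$, our second algorithm sets

$$L=\lceil2\ln(4k\ell)\rceil,\qquad T_0=\Big\lceil K\Big(\frac k{pL}+\frac\ell{p^2}\Big)\Big\rceil.$$

For each sequence of positive integers $t_1,t_2,\dots$ with sum at most $5L$, it starts from $F=\emptyset$ and runs phases of sizes $t_1T_0,t_2T_0,\dots$. It then runs the correction procedure with $D=\lfloor(\epsilon/4)\ln u\rfloor$. It returns the sparsest consistent vector found. There are at most $2^{5L}=(k\ell)^{O(1)}$ sequences.

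**Theorem 6.3.** *Fix $0<\epsilon<1$. Suppose that $u$ is sufficiently large, $m\le u^{1/\epsilon}$ and $u^{-\epsilon/20}\le p\le1/2$. Let $y$ be fixed and let $H$ be $p$-noisy. With probability at least $1-2/(mu)$, if a consistent vector exists and $k^*\le u^{1-\epsilon}$, then this polynomial-time algorithm returns a consistent $\lambda$ with*

$$\|\lambda\|_0=O_\epsilon\big(p^{-4}k^*+p^{-5}\log^2u\big).$$

**Proof.** Assume the conclusions of Lemmas 2.2 and 4.1. Take $k=k^*$ and an optimal $\lambda^*$ with $\|\lambda^*\|_1=1$. Put $s=5LT_0=O(k/p+\ell^2/p^2)$.

We exhibit a successful sequence. Before phase $j$, let $r_j$ be the number $r$ of Lemma 6.2, and choose $t_j=\lceil Lr_j/k\rceil$. Call a phase *productive* if the first alternative of that lemma holds. Stop after the first unproductive phase, after $L$ phases, or when $\lambda^*_{\bar F}=0$.

Let $n_j$ be the number of coordinates of $\operatorname{supp}\lambda^*$ that enter $F$ in phase $j$. Two consecutive productive phases capture at least $64\%$ of the missing weight. Hence $r_j\le n_j+n_{j+1}$, except possibly for the last two phases. It follows that $\sum_jr_j\le4k$ and $\sum_jt_j\le5L$. So the algorithm tries this sequence, and Lemma 6.2 applies to each of its phases.

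We claim that the final set satisfies $\Psi(A\nu(F))=O(s\ell/p^2)$. If the last phase is unproductive, this is Lemma 6.2. Otherwise $\|\lambda^*_{\bar F}\|_1\le0.6^L\le1/(4k\ell)$, and the vector $4k\ell\lambda^*_F$ has margins at least $4k\ell A_i\lambda^*-1$. All of these exceed $-1$. By Lemma 6.1, all but $O(k\ell/p)$ of them exceed $\ell-1$. The loss of this vector is thus $O(k\ell/p)$, which proves the claim.

Since $\ell/D=O_\epsilon(1)$ and $s\ge\ell$, Lemma 4.1 has $s'=O_\epsilon(s/p^3)$. For large $u$, the hypotheses give $\max(k,s')\le u^{1-\epsilon/2}\le s_D$. The correction procedure therefore returns the required vector. □

## 7. Inapproximability under noise

We next show that the factor must grow polynomially as the noise decreases. The reduction encodes label cover by cancellations among columns, an idea due to Arora et al. [2].

A *label cover* instance has a bipartite graph with sides $V_1,V_2$ and a map $\pi_{ab}:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies $ab$ if $\pi_{ab}$ maps the label of $a$ to the label of $b$. For each $\delta>0$, it is $\mathcal{NP}$-hard to distinguish satisfiable instances from those in which at most a fraction $\delta$ of the edges can be satisfied. This holds for biregular graphs and alphabets of constant size [3,18]. By copying vertices, we may take the graph to be regular with $|V_1|=|V_2|=n$.

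**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. Fix a rational $p\le1/8$, $0<\epsilon<1$ and $d>0$, and assume $\mathcal{NP}\not\subseteq\mathcal{BPP}$. No randomized polynomial-time algorithm has the following guarantee for all $p$-noisy $A$ with $m\le u^{1-\epsilon}$: with probability at least $2/3$, if a consistent vector exists, it returns one with at most $(c/p)k^*+\log^du$ nonzeros.*

**Proof.** Take label cover with $\delta=p^2$ and $n$ large. Put $k=2n$, $m=k^3$ and $k'=10^{-6}k/p$. Let $\gamma$ be a close rational approximation to $8\sqrt{p\ln m/k}$. There is a column for each pair of a vertex and a label, repeated often enough that $m\le u^{1-\epsilon}$.

Generate each row independently. First choose a sign vector $f$ of one of two equally likely types.

1. Choose a perfect matching uniformly from a fixed decomposition of the graph into perfect matchings. Choose independent uniform signs $\xi_{b\tau}$. For each matched $ab$, set $f_{a\sigma}=\xi_{b,\pi_{ab}(\sigma)}$ and $f_{b\tau}=-\xi_{b\tau}$.
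2. Match $V_1$ to $V_2$ uniformly at random, and choose independent uniform signs $\xi_b$. For each matched $ab$, set $f_{a\sigma}=\xi_b$ and $f_{b\tau}=-\xi_b$.

Then make the entries of the row independent signs with means $(1-4p)f_j+\gamma$. Since $\gamma\le2p$, the matrix is $p$-noisy given the vectors $f$.

Suppose that a labeling satisfies every edge. Give weight $1$ to one column for each of its $k$ labels. Then $f\cdot\lambda=0$, so each margin has mean $\gamma k$ and variance at most $12pk$. By Bernstein's inequality, it is nonpositive with probability at most $\exp(-\gamma^2k/27p)\le m^{-2}$. Thus $k^*\le k$ with probability $1-o(1)$.

Suppose instead that at most a fraction $p^2$ of the edges can be satisfied. Fix $\lambda$ with $\|\lambda\|_0\le k'$. Let $\omega_v$ be the absolute value of the sum of its weights at vertex $v$, and let $W=\sum_v\omega_v$. Given the type and the matching, $f\cdot\lambda=\phi\cdot\xi$, where $\phi$ has at most $k'$ nonzeros. We claim that

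$$\Pr\big[\|\phi\|_1\ge W/30\big]\ge1/60. \tag{8}$$

This is trivial if $W=0$, so scale to make $W=2n$. Call an edge *covered* if it is satisfied by some pair of labels in the support of $\lambda$. At most $n/10$ vertices have more than $10k'/n$ such labels, and they meet at most a tenth of the edges. Choosing a random supported label at each other vertex shows that the remaining covered edges form a fraction at most $p^2(10k'/n)^2\le1/10$. So at least $4/5$ of the edges are uncovered.

Assume first that half of the vertices on one side have $\omega_v\ge1/2$. For type 1, let $Z$ be the sum of $\omega_a+\omega_b$ over the uncovered matched edges. Then $\mathbb EZ\ge(3/10)(n/2)\ge W/15$.

Otherwise, for type 2, let $Z$ be the sum of $|\omega_a-\omega_b|$ over the matched pairs. For independent uniform $a\in V_1$ and $b\in V_2$,

$$\mathbb E|\omega_a-\omega_b|\ge\tfrac12\mathbb E(\omega_a-\tfrac12)_++\tfrac12\mathbb E(\omega_b-\tfrac12)_+\ge\tfrac12,$$

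so $\mathbb EZ\ge W/4$. In both cases $0\le Z\le\min(W,\|\phi\|_1)$, which proves (8).

Given the event in (8), apply Lemma 2.1(a) to the uniform signs $\xi$, with $z=60\gamma\operatorname{sgn}\phi$. It shows that $f\cdot\lambda\le-2\gamma W$ with probability at least $2^{-10}\exp(-3600\gamma^2k')=\Omega(m^{-1/2})$. For such $f$ the margin has nonpositive mean. By Lemma 2.1(a) with $z=0$, it is then nonpositive with probability $\Omega(p^2)$.

Every $\lambda$ with at most $k'$ nonzeros thus makes $\Omega(p^2k^{3/2})$ errors in expectation. This is of larger order than $k'\ell$, so Lemma 2.2 shows that none is consistent, with probability $1-o(1)$. For $c=10^{-6}/2$, the supposed algorithm would distinguish the two cases. □

Finally, the restriction to consistent classifiers is needed for a constant factor. We use a theorem of Feldman et al. [8]. For every $\eta>0$, it is $\mathcal{NP}$-hard to distinguish samples in $\{-1,1\}^n$ on which some conjunction has error at most $\eta$ from samples on which every halfspace has error at least $1/2-\eta$.

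**Proposition 7.2.** *Fix a rational $0<p<1/2$ and a penalty $C=O(m^\delta)$ with $\delta<1$. Unless $\mathcal{NP}\subseteq\mathcal{BPP}$, no randomized polynomial-time algorithm approximates (1) within a constant factor with probability at least $2/3$ on all $p$-noisy $A$.*

**Proof.** Take such a sample with $\eta\le1/6$, and add a constant attribute. Repeat each column $n^3$ times. Repeat each row polynomially often, so that $Cu$ and $u\ell$ are $o(m)$. Then flip each entry with probability $p$.

A conjunction is a vote with margin at least $1$ and squared $L_2$ norm $O(n^2)$. Give every copy of a column its weight in this vote. By Chebyshev's inequality, each correctly classified row remains so with probability $1-O(1/n)$. In the first case, the optimum of (1) is therefore at most $2\eta m$ with probability $1-o(1)$.

In the second case, every $\lambda$ has nonpositive expected margin on at least a third of the rows. By Lemmas 2.1(a) and 2.2, the optimum is $\Omega(p^2m)$ with probability $1-o(1)$. Since $\eta$ is arbitrary, the proposition follows. □

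## 8. Conclusion

Noise in the votes affects the two terms of (1) differently. The misclassification term still admits no constant-factor approximation. The sparsity of a consistent classifier, at a fixed noise rate, becomes approximable within a polylogarithmic factor for every separable labeling. Under the hypotheses of Theorem 6.3, it is approximable within a constant factor up to an additive polylogarithmic term.

That constant lies between the orders $1/p$ and $p^{-4}$, and we have not determined the exponent. We also do not know whether a constant factor is possible when the labels depend on the noise. Our proofs use independence between columns, so they do not cover base classifiers that share a source of noise, such as several decision stumps on one perturbed attribute.

## References

[1] E. Amaldi, V. Kann, On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems, Theoret. Comput. Sci. 209 (1998) 237–260.

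[2] S. Arora, L. Babai, J. Stern, Z. Sweedyk, The hardness of approximate optima in lattices, codes, and systems of linear equations, J. Comput. System Sci. 54 (1997) 317–331.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[4] K. Axiotis, M. Sviridenko, Sparse convex optimization via adaptively regularized hard thresholding, J. Mach. Learn. Res. 22 (2021).

[5] A. Blum, Learning Boolean functions in an infinite attribute space, Mach. Learn. 9 (1992) 373–386.

[6] A. Blum, J. Dunagan, Smoothed analysis of the perceptron algorithm for linear programming, in: Proc. SODA, 2002.

[7] P. Bradley, O. Mangasarian, W. Street, Feature selection via mathematical programming, INFORMS J. Comput. 10 (1998) 209–217.

[8] V. Feldman, V. Guruswami, P. Raghavendra, Y. Wu, Agnostic learning of monomials by halfspaces is hard, SIAM J. Comput. 41 (2012) 1558–1590.

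[9] Y. Freund, An adaptive version of the boost by majority algorithm, Mach. Learn. 43 (2001) 293–318.

[10] Y. Freund, R. Schapire, A decision-theoretic generalization of on-line learning and an application to boosting, J. Comput. System Sci. 55 (1997) 119–139.

[11] N. Goldberg, J. Eckstein, Sparse weighted voting classifier selection and its linear programming relaxations, Inform. Process. Lett. 112 (2012) 481–486.

[12] A. Grønlund, K.G. Larsen, A. Mathiasen, Optimal minimal margin maximization with boosting, in: Proc. ICML, 2019.

[13] A. Kalai, A. Samorodnitsky, S.-H. Teng, Learning and smoothed analysis, in: Proc. FOCS, 2009.

[14] A. Klivans, R. Servedio, Toward attribute efficient learning of decision lists and parities, J. Mach. Learn. Res. 7 (2006) 587–602.

[15] H. Lin, V. Mirrokni, D. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588, 2026.

[16] A. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, Adv. Math. 195 (2005) 491–523.

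[17] P. Long, R. Servedio, Attribute-efficient learning of decision lists and linear threshold functions under unconcentrated distributions, in: Advances in Neural Information Processing Systems 19, 2006.

[18] R. Raz, A parallel repetition theorem, SIAM J. Comput. 27 (1998) 763–803.

[19] S. Shalev-Shwartz, N. Srebro, T. Zhang, Trading accuracy for sparsity in optimization problems with sparsity constraints, SIAM J. Optim. 20 (2010) 2807–2832.

[20] D. Spielman, S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, J. ACM 51 (2004) 385–463.

[21] V. Vapnik, A. Chervonenkis, On the uniform convergence of relative frequencies of events to their probabilities, Theory Probab. Appl. 16 (1971) 264–280.

[22] J. Weston, A. Elisseeff, B. Schölkopf, M. Tipping, Use of the zero norm with linear models and kernel methods, J. Mach. Learn. Res. 3 (2003) 1439–1461.

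[23] T. Zhang, Sparse recovery with orthogonal matching pursuit under RIP, IEEE Trans. Inform. Theory 57 (2011) 6215–6221.
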